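# How Many Estimates Does It Take to Prevent Bad Plans?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If all size estimates have q-error at most $q$, the plan that looks cheapest costs at most $q^4$ times the optimum. This theorem of Moerkotte, Neumann, and Steidl uses an estimate for every subquery. We determine what remains of it if only $T$ estimates may be requested for a query in $n$ relations. We fix $q>1$, assume independent selectivities, and consider plans without cross products under cost functions of the sort merge join type.

(1) Every guarantee independent of $n$ requires $2^{\Omega(n)}$ estimates, even for acyclic queries and adaptive, randomized optimizers. (2) For $n^7\le T\le 2^n$, and up to factors depending on $q$, the best guarantee is $q^{\Theta(\sqrt{n/\log T})}$ for left-deep plans of acyclic queries and $q^{\Theta(n/\log T)}$ for arbitrary queries. (3) Bushy plans of acyclic queries are far more robust: $7n$ estimates give a factor $4q^{16}n$, and polynomially many cannot give $o(n/\log\log n)$. Finally, unless NP = RP, a polynomial-time left-deep optimizer loses a factor $q^{n^{\Omega(1)}}$ on acyclic queries even if it can read the estimator's circuit.

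## 1. INTRODUCTION

Cardinality estimators are commonly judged by their q-error. The justification is Theorem 3.5 of Moerkotte, Neumann, and Steidl [14]: if no estimate is off by more than a factor $q$, optimizing with the estimates loses at most a factor $q^4$, however large the query is.

The theorem presumes that the optimizer finds the best plan under a table of up to $2^n$ estimates. This table is expensive. On benchmark queries, PostgreSQL already makes more than 13,000 estimates [15]. The table also looks redundant. For an acyclic query with independent selectivities, $2n-1$ exact sizes determine all others, and for linear costs the best left-deep plan follows in polynomial time [9, 10]. One would hope that slightly inexact sizes change little. This raises our first question.

**Q1** Can the factor $q^4$, or any factor independent of $n$, be guaranteed with subexponentially many estimates?

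The answer is no, for every $q>1$. Three more questions follow.

**Q2a** What is the best guarantee with $T$ estimates?

**Q2b** Does it depend on the shapes of the query and of the plan?

**Q3** Does it help if the optimizer can inspect the estimator?

The following table answers Q2a and Q2b. It assumes independence, plans without cross products, and costs of the sort merge join type. Here $n^7\le T\le2^n$ and $m=n/\ln T$, and factors depending only on $q$ are omitted. Each plan is compared with the best plan of its own class.

| query | plans | lower bound | upper bound |
|---|---|---|---|
| acyclic | bushy | $\min\{n/\ln\ln T,\ q^{\Omega(\sqrt m)}\}$ | $\min\{n,\ q^{O(\sqrt m)}\}$ |
| acyclic | left-deep | $q^{\Omega(\sqrt m)}$ | $q^{O(\sqrt m)}$ |
| arbitrary | either class | $q^{\Omega(m)}$ | $q^{O(m)}$ |

These losses do not come from errors propagating inside the estimator. It is accurate to within $q$ on *every* subquery, however many joins the subquery has.

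Section 2 defines the model. Section 3 proves the lower bounds (answering Q1 and Q3), and Section 4 gives the algorithms (completing Q2a and Q2b). Section 5 looks at some typical budgets. Related work and open points follow in Sections 6 and 7.

## 2. DEFINING THE GUARANTEE

A query is a connected graph on a set $V$ of $n$ relations. For nonempty $X\subseteq V$, let $s(X)>0$ be the cardinality of the join of $X$. Throughout, the database satisfies *independence*: there are selectivities $f_e$ with

$$s(X)=\prod_{v\in X}s(\{v\})\prod_{e\subseteq X}f_e ,\tag{1}$$

where $e$ ranges over the edges of the query graph. This restriction strengthens our lower bounds, and our algorithms need it.

A *plan* is a binary join tree in which the relations below each node form a connected set. The sets at the non-root nodes are its *inputs*. A plan is *left-deep* if the right input of every join is a single relation. The *bushy* class contains all plans.

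Joining $Y$ and $Z$ costs $\varphi(s(Y)+s(Z))$, where

$$\varphi(t)=c_0+\psi(t),\qquad \psi(t)=c_1t+c_2t^2,\qquad c_1>0,\quad c_0,c_2\ge0 .$$

The cost $C(P)$ of a plan is the sum over its joins. The sort merge join cost of [14, Appendix B] has this form. For $c_2=0$, minimizing $C$ is the same as minimizing the sum of the intermediate result sizes. For $\alpha\ge1$, we have

$$\alpha\psi(t)\le\psi(\alpha t)\le\alpha^2\psi(t),\qquad \varphi(\alpha t)\le\alpha^2\varphi(t).\tag{2}$$

The *loss* of a plan is its cost divided by the least cost in the class under consideration.

As in [14], let $\|z\|_Q=\max(z,1/z)$. An *estimator* is a function $\hat s$ with $\|\hat s(X)/s(X)\|_Q\le q$ for all nonempty $X\subseteq V$.

**DEFINITION 2.1.** *An optimizer with* budget $T$ *knows the query graph, $q$, and $\varphi$. It learns about the database only by evaluating $\hat s$ on at most $T$ sets. It may choose these adaptively and at random, and its running time is unrestricted. It* guarantees $\rho$ *if, for every database and every estimator, it returns a plan of loss at most $\rho$ with probability at least $1/2$.*

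We fix $q>1$ and $\varphi$, and let $n$ be sufficiently large. Unless stated otherwise, $n^7\le T\le 2^n$. Lower bounds for $T=n^7$ also apply to smaller budgets. We abbreviate

$$\varepsilon=\ln q,\qquad m=n/\ln T,\qquad L=\ln(24T).$$

## 3. WHY SO MANY ESTIMATES?

### 3.1 Hiding the Selectivities

We use many selectivities that deviate slightly from a default value. On a subquery chosen without knowledge of their signs, the deviations nearly cancel, and the estimator may ignore them. In the optimal plan, they add up. The first lemma is a standard oracle argument (see Section 6).

**LEMMA 3.1.** *Let $\sigma$ be random, let $s_\sigma$ be size functions for one query, and let $\bar s$ be a fixed positive function. Call $X$* typical *if $\|s_\sigma(X)/\bar s(X)\|_Q\le q$. Suppose that every fixed $X$ is typical with probability at least $1-2e^{-L}$. Then for every optimizer with budget $T$, there are a $\sigma$ and an estimator for $s_\sigma$ such that, with probability at least $3/4$, all inputs of the returned plan are typical.*

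PROOF. Let the estimator return $\bar s(X)$ on typical sets and $s_\sigma(X)$ otherwise. Fix the optimizer's random choices and run it on $\bar s$. The sets it requests and the inputs of its plan number at most $T+2n\le3T$, and they do not depend on $\sigma$. With probability at least $1-6Te^{-L}=3/4$, all are typical. In that case, the run on the actual estimator is identical. Now average over the optimizer's choices and fix a best $\sigma$. □

The second lemma turns sizes into costs.

**LEMMA 3.2.** *Suppose that the input sizes of some plan in the class sum to at most $U\ge nc_0/c_1$. Then every plan in the class with an input of size at least $\alpha U$ has loss at least $\alpha/2$.*

PROOF. We may assume $\alpha\ge1$. Since $\psi$ is superadditive, the first plan costs at most $nc_0+\psi(U)\le2\psi(U)$. By (2), the second costs at least $\alpha\psi(U)$. □

All our databases are built in the same way. Each relation has one list of values for each incident edge and is the Cartesian product of these lists, with tuples distinguished by their positions. Each edge is an equi-join between its two lists. If these have lengths $l,l'$ and $j$ matching pairs of positions, then (1) holds with $f_e=j/(ll')$. We write $[p]$ for the list $(1,\dots,p)$, and $\langle j,l\rangle$ for a list of $j$ ones and $l-j$ zeros.

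**The hidden star.** Take $\sigma\in\{\pm1\}^h$ and a rational $\lambda=e^\delta>1$. Let $p$ be a large integer such that $\lambda p$ and $p/\lambda$ are integers, and set $D=p^{2h}$. We always take $p$ large enough for all lists below to exist and for $D\ge nc_0/c_1$.

The center $R$ has satellites $S_i^+,S_i^-$ for $1\le i\le h$. Its list toward each of them is $[p]$. The list of $S_i^\pm$ is $\langle\lambda^{\pm\sigma_i}p,D\rangle$. Every relation has $D$ tuples, and adding $S_i^\pm$ to a set containing $R$ multiplies the size by $\lambda^{\pm\sigma_i}$. Thus each pair has one *shrinking* and one *growing* satellite. Joining all shrinking satellites divides the size by

$$G=\lambda^h .$$

We will attach further relations that do not depend on $\sigma$. Toward these, $R$ uses the list $[1]$, which leaves its size unchanged. Let $\bar s$ be the size function with $\lambda^{\pm\sigma_i}$ replaced by $1$. Then

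$$\ln\frac{s_\sigma(X)}{\bar s(X)}=\delta\; z_X\cdot\sigma\tag{3}$$

for a vector $z_X\in\{0,\pm1\}^h$ that can be read off from $X$. For uniform $\sigma$, Hoeffding's inequality shows that $X$ is atypical with probability at most $2\exp(-\varepsilon^2/(2h\delta^2))$. In Sections 3.2 and 3.3, we choose $\lambda$ such that

$$\frac{\varepsilon}{2\sqrt{hL}}\le\delta\le\frac{\varepsilon}{\sqrt{2hL}} .\tag{4}$$

Then Lemma 3.1 applies, and $G\ge q^{\sqrt{h/L}/2}$.

### 3.2 Left-Deep Plans for Acyclic Queries

We force every plan through one very large intermediate result. Its size is determined by the satellites joined before it.

**THEOREM 3.3.** *For left-deep plans of acyclic queries, no optimizer with budget $T$ guarantees less than $q^{\sqrt m/3}/(6q)$.*

PROOF. Take the hidden star with $h=\lfloor(n-5)/2\rfloor$. If $n$ is even, add a satellite with list $\langle1,D\rangle$, which multiplies sizes by $1$. Choose an integer $M\ge2nG$, and let $p$ be a multiple of $M$.

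Attach two legs $R-A_j-B_j$, $j=1,2$. The relation $A_j$ has the list $\langle1,D/M\rangle$ toward $R$ and the list $[M]$ toward $B_j$. The list of $B_j$ is $\langle1,D\rangle$. Both have $D$ tuples. Joining $A_j$ to $R$ multiplies the size by $M$, and then joining $B_j$ divides it by $M$.

Consider the order that starts with $R$ and the shrinking satellites, continues with $A_1,B_1,A_2,B_2$, and ends with the remaining satellites. Two of its inputs have size $DM/G$, and all others have size at most $D$. Their sum is at most $3DM/G$.

In any left-deep plan, the first relation lies outside $\{A_j,B_j\}$ for some $j$. Connectedness then forces $R$ before $A_j$ before $B_j$. The prefix $X$ ending with $A_j$ is therefore an input, and $\bar s(X)\ge DM$. If $X$ is typical, then $s_\sigma(X)\ge DM/q$, and Lemma 3.2 gives a loss of at least $G/(6q)$. Lemma 3.1 and $G\ge q^{\sqrt m/3}$ finish the proof. □

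### 3.3 Bushy Plans for Acyclic Queries

A bushy plan avoids the large result by joining $A_j$ with $B_j$ first. We therefore force many moderately large results instead.

**THEOREM 3.4.** *For bushy plans of acyclic queries, no optimizer with budget $T$ guarantees less than*

$$\frac1{67q^2}\min\Big\{\frac n{10\ln\ln T},\ q^{\sqrt m/5}\Big\}.$$

PROOF. Take the hidden star with

$$h=\min\{\lfloor n/4\rfloor,\ \lceil4L\ln^2n/\varepsilon^2\rceil\}.$$

Then $G\ge\min\{q^{\sqrt m/5},n\}$. Since $L\ge\ln n$, (4) gives $1/\delta=O(L^2/\varepsilon^2)$, so $\delta\ge L^{-3}$ for large $n$. Set

$$b=n-2h-2\ge n/3,\qquad a=\lfloor n/(9\ln L)\rfloor,\qquad \mu=1-1/a .$$

Then $2\le a\le b$ and $\mu^b\le e^{-b/a}\le L^{-3}\le\delta$.

Attach to $R$ a relation $W$ whose list toward $R$ is $\langle1,D\rangle$. Give $W$ its own $b$ satellites. The list of $W$ toward each is $[a]$, and each has the list $\langle a-1,D\rangle$. Thus $W$ has $N=Da^b\ge2nD$ tuples, the edge $RW$ has selectivity $1/D$, and every satellite of $W$ multiplies the size by $\mu$.

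A good plan starts with $R$ and the shrinking satellites. It then joins $W$, the satellites of $W$, and finally the growing satellites. Its inputs are:

- the relation $W$, of size $N$;
- results of sizes $N\mu^j/G$ for $0\le j<b$, with sum at most $aN/G$;
- results of sizes $N\mu^b\lambda^{-i}$ for $1\le i\le h$, with sum at most $N\mu^b/(\lambda-1)\le N$;
- fewer than $2n$ inputs of size at most $D$, with sum at most $N$.

No input exceeds $N$. For $t\le2N$, (2) gives $\psi(t)\le(t/2N)\psi(2N)\le2(t/N)\psi(N)$. Hence the plan costs at most

$$nc_0+2(3+a/G)\psi(N)\le(7+2a/G)\psi(N).$$

Now take any plan. As there are no cross products, each satellite of $W$ is joined as a single relation to an input containing $W$. These $b$ inputs belong to different joins and contain $0,1,\dots,b-1$ satellites of $W$. Their values under $\bar s$ are $N\mu^j$, $0\le j<b$. For $j<a$, we have $\mu^j\ge1/e$. If all inputs are typical, the plan thus costs at least $a\psi(N)/(eq)^2$. Its loss is at least

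$$\frac{a}{e^2q^2(7+2a/G)}\ge\frac{\min\{a,G\}}{67q^2}.$$

Apply Lemma 3.1. □

### 3.4 Arbitrary Queries

In a clique, we can hide information in quadratically many selectivities. This squares the exponent.

**THEOREM 3.5.** *For clique queries, no optimizer with budget $T$ guarantees less than $q^{m/40}/(4q)$. This holds for left-deep and for bushy plans.*

PROOF. We may assume that $6$ divides $n$. Up to five surplus relations can be given one tuple and selectivities $1$. They change no size, are ignored when counting relations, and are joined first in the good plan below.

Let $\sigma\in\{\pm1\}^V$ be uniform. Choose integers $p<p'$ such that $\delta=\ln(p'/p)$ lies between $\varepsilon/(2nL)$ and $\varepsilon/(nL)$. All lists have length $d$. The edge $uv$ has $p^2$ matching pairs if $\sigma_u=\sigma_v$, and $p'^2$ otherwise. For $|X|=k$ and $\sigma(X)=\sum_{v\in X}\sigma_v$, we obtain

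$$s_\sigma(X)=\bar s_k\exp\!\big(-\delta(\sigma(X)^2-k)/2\big),\qquad \bar s_k=d^{\,k(n-k)}(pp')^{\binom k2}.$$

Set $\bar s(X)=\bar s_{|X|}$. With probability at least $1-2e^{-L}$, we have $\sigma(X)^2\le2nL$, and then $X$ is typical. So Lemma 3.1 applies.

Let $k^*=n/2$ for left-deep plans and $k^*=2n/3$ for bushy plans. For every $\sigma$, some set $X^*$ of $k^*$ relations contains $n/2$ relations of equal sign. Then $|\sigma(X^*)|\ge n/3$, and

$$s_\sigma(X^*)\le\bar s_{k^*}/G',\qquad G'=\exp\!\big(\delta(n^2/9-n)/2\big)\ge q^{m/40}.$$

The good left-deep plan begins with $X^*$. The good bushy plan computes two halves of $X^*$ and the complement of $X^*$ in any way, joins the halves, and then joins the complement. Every input other than $X^*$ has either a smaller power of $d$ than $X^*$, or the same power of $d$ and a smaller power of $pp'$. Scale up $p$ and $p'$ with their ratio fixed, and then take $d$ large. The inputs now sum to at most $2\bar s_{k^*}/G'$, and this bound exceeds $nc_0/c_1$.

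Every left-deep plan has an input with $n/2$ relations. Every bushy plan has one with $n/3<k\le2n/3$ relations, found by descending into the larger child until at most $2n/3$ remain. For large $d$, this input has $\bar s_k\ge\bar s_{k^*}$. If it is typical, Lemma 3.2 gives a loss of at least $G'/(4q)$. □

In each of the three theorems, a bounded guarantee forces $m$ to be bounded. This answers Q1.

**COROLLARY 3.6.** *For every $q>1$, any guarantee independent of $n$ requires $2^{\Omega(n)}$ estimates. This holds for left-deep and for bushy plans, already for acyclic queries under independence.*

### 3.5 Inspecting the Estimator

So far, the estimator has been a black box. Now suppose the optimizer receives a Boolean circuit that computes $\hat s$, but still has no access to the database. We use two published results.

- *List decoding* [7]. There are polynomial-time computable codes $E:\{0,1\}^\ell\to\{\pm1\}^h$ with $\ell\le h\le\ell^{O(1)}$, and a polynomial-time algorithm that, given $z\in\{\pm1\}^h$, lists all $y$ with $z\cdot E(y)\ge h/\ell$.
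- *Unique solutions* [17]. If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable formula, then NP = RP.

**THEOREM 3.7.** *There is a $\gamma>0$ such that the following holds for every fixed rational $q>1$. Unless NP = RP, no randomized polynomial-time optimizer that receives an acyclic query and a circuit for its estimator guarantees $q^{n^\gamma}$ for left-deep plans.*

PROOF. Let $\Phi$ be a formula in $\ell$ variables with unique satisfying assignment $y$. We may assume that $\ell$ is large. Use the database of Theorem 3.3 with $\sigma=E(y)$ and $n=2h+5$, but replace (4) by

$$\varepsilon\ell/(2h)\le\delta\le\varepsilon\ell/h .$$

Then $q^{\ell/2}\le G\le q^\ell$. The numbers $\lambda,M,p,D$ can be chosen with polynomially many bits and without knowing $y$.

If $X$ is atypical, then $|z_X\cdot\sigma|>h/\ell$ by (3). The vector $z_X$ is the average of the two sign vectors obtained by replacing all its zeros by $+1$ or all by $-1$. List decoding these two vectors and their negatives therefore produces a list containing $y$.

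On input $X$, our circuit performs these four decodings and tests all candidates against $\Phi$. If it finds $y$, it outputs $s_\sigma(X)$. Otherwise $X$ is typical, and it outputs $\bar s(X)$. This circuit computes an estimator and can be built from $\Phi$ in polynomial time.

By the proof of Theorem 3.3, a plan with only typical inputs has loss at least $q^{\ell/2}/(6q)$. Since $n\le\ell^{O(1)}$, this exceeds $q^{n^\gamma}$ for a suitable $\gamma$. A plan meeting the guarantee thus has an atypical input, and decoding all its inputs reveals $y$. □

## 4. GOOD PLANS UNDER A BUDGET

Sections 4.1 and 4.2 match the exponents of Section 3 up to constant factors. They bound the number of estimates, not the running time. Section 4.3 gives a separate polynomial-time algorithm for bushy plans.

### 4.1 Fitting the Selectivities

Call a set function *quadratic* if it has the form $g(X)=\sum_{v\in X}\alpha_v+\sum_{e\subseteq X}\beta_e$. By (1), $\ln s$ is quadratic. Call a family $\mathcal F$ of nonempty sets *$\kappa$-norming* if every quadratic $g$ satisfies

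$$\max_{X\text{ connected}}|g(X)|\le\kappa\max_{X\in\mathcal F}|g(X)| .$$

**PROPOSITION 4.1.** *The estimates on a $\kappa$-norming family suffice to find a plan of loss at most $q^{8\kappa}$, in either class.*

PROOF. By linear programming, find a quadratic $\tilde g$ with $|\tilde g-\ln\hat s|\le\varepsilon$ on $\mathcal F$. One exists, namely $\ln s$. Then $|\tilde g-\ln s|$ is at most $2\varepsilon$ on $\mathcal F$, and hence at most $2\kappa\varepsilon$ on all connected sets.

Now argue as in [14, Theorem 3.5]. Let $\tilde C$ be the cost under the sizes $\exp\tilde g$, let $\tilde P$ minimize $\tilde C$, and let $P$ minimize $C$. By (2),

$$C(\tilde P)\le q^{4\kappa}\tilde C(\tilde P)\le q^{4\kappa}\tilde C(P)\le q^{8\kappa}C(P).\qquad\square$$

### 4.2 Choosing the Subqueries

Consider a tree with root $r$ and $\nu$ further vertices. Let $n_v$ be the number of vertices in the subtree of $v$. A *rooted set* is a connected set containing $r$. For weights $w\in\mathbb R^\nu$ on the non-root vertices, let $w(X)$ be the total weight in $X$, and define the norm

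$$\|w\|=\max_{X\text{ rooted}}|w(X)| .$$

A *walk* starts with the set $\{r\}$ and goes through the other vertices in preorder. It *visits* $v$ if the parent of $v$ is in the current set. It then *skips* $v$ with probability $1/(2n_v)$ and *adds* $v$ otherwise. The sets held during the walk are its *stages*.

**LEMMA 4.2.** *Let $1\le k<\nu$, $\theta=\sqrt{k/\nu}$, and $w\ne0$. With probability at least $\pi=e^{-4k}/(4\nu)$, some stage $X$ has $|w(X)|>\theta\|w\|/10$.*

PROOF. Set $\tau=\theta\|w\|/10$, and suppose that the claim fails. We show that the final weight then has light tails, although a small change to the walk shifts its mean considerably.

*1. Decision probabilities.* There are $2\nu$ decisions, "add $v$" and "skip $v$". Let $p_x$ be the probability that the walk takes decision $x$, and let $y_v$ be the probability that it visits $v$. Each rooted set $A$ is the outcome of exactly one run. Let $\Gamma(A)$ be the decisions of this run. We claim that

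$$\sum_{x\in\Gamma(A)}1/p_x=2\nu .\tag{5}$$

By induction from the leaves, the subtree of a visited vertex $v$ contributes $2n_v/y_v$. This is immediate if $v$ is skipped. Adding $v$ has probability $y'=y_v(2n_v-1)/(2n_v)$, which is also the probability of visiting each child. The contribution is then $(1+2(n_v-1))/y'=2n_v/y_v$. Summing over the children of $r$ proves (5). In particular, all $p_x$ and $y_v$ are at least $1/(2\nu)$.

*2. Light tails.* Since $\pi<1/(2\nu)$, each $v$ is added in some run whose stages all have weight in $[-\tau,\tau]$. Hence $|w_v|\le2\tau$.

Given that $v$ is visited, all its proper ancestors are in the current set, and the rest of the walk is independent of the earlier decisions. If the weight subsequently moves by more than $2\tau$, some stage lies outside $[-\tau,\tau]$. So, for any history leading to a visit of $v$, such a move has conditional probability at most $\pi/y_v\le e^{-4k}/2$.

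Cut the walk into epochs. An epoch is complete as soon as the weight differs by more than $2\tau$ from its value at the start of the epoch. A complete epoch changes the weight by at most $4\tau$. Let $J$ be the number of complete epochs and $Z$ the final weight. Then $|Z|\le2\tau+4\tau J$ and $\Pr[J\ge j]\le(e^{-4k}/2)^j$. Therefore

$$\mathbb E\,e^{k|Z|/\tau}\le2e^{2k}\le e^{3k}.\tag{6}$$

Jensen's inequality gives $\mathbb E|Z|\le3\tau$.

*3. Shifting the mean.* Replacing $w$ by $-w$ if necessary, choose a rooted set $A$ with $w(A)=\|w\|$. Define

$$p'=(1-\theta)p+\theta\,\mathbf 1_{\Gamma(A)},\qquad y'_v=p'_{\text{add }v}+p'_{\text{skip }v}.$$

Then $y'_v=1$ if $v$ is a child of $r$, and $y'_v=p'_{\text{add }u}$ if $v$ has parent $u\neq r$, because the same identities hold for $p$ and for $\mathbf 1_{\Gamma(A)}$. Consider the modified walk that, on visiting $v$, takes decision $x$ with probability $p'_x/y'_v$. By induction from the root, it takes $x$ with total probability $p'_x$. Its expected final weight is

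$$\mathbb E'Z=(1-\theta)\,\mathbb EZ+\theta\|w\|\ge7\tau .\tag{7}$$

Its relative entropy with respect to the original walk is

$$K=\sum_xp'_x\ln\frac{p'_x}{p_x}-\sum_vy'_v\ln\frac{y'_v}{y_v}.$$

For positive $a,b$, we have $a-b\le a\ln(a/b)\le a-b+(a-b)^2/b$. Use the upper bound in the first sum and the lower bound in the second. The linear terms cancel. With (5) and $\sum_xp_x\le\nu$, this leaves

$$K\le\sum_x\frac{(p'_x-p_x)^2}{p_x}\le\theta^2\Big(\sum_{x\in\Gamma(A)}\frac1{p_x}+\sum_xp_x\Big)\le3k .$$

Every function $F$ of the run satisfies the Gibbs inequality $\mathbb E'F\le K+\ln\mathbb E\,e^F$. For $F=kZ/\tau$, this and (6) yield $\mathbb E'Z\le6\tau$, contradicting (7). □

**COROLLARY 4.3.** *With probability at least $1/2$, repeated walks produce a family $\mathcal H$ of $O(e^{4k}\nu^3\ln\nu)$ rooted sets such that*

$$\|w\|\le\frac{20}\theta\max_{X\in\mathcal H}|w(X)|\qquad\text{for all }w.\tag{8}$$

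PROOF. By the usual volume argument, the unit sphere of $\|\cdot\|$ has a $(\theta/20)$-net with at most $(60/\theta)^\nu$ points. Let $\mathcal H$ consist of all stages of $\lceil(\nu\ln(60/\theta)+\ln2)/\pi\rceil$ independent walks. By Lemma 4.2 and the union bound, with probability at least $1/2$ every net point exceeds $\theta/10$ in absolute value on some member of $\mathcal H$. Every unit vector then exceeds $\theta/20$ on some member. □

**THEOREM 4.4.** *In either class of plans, there are nonadaptive randomized optimizers with budget $T$ that guarantee*

*i) $q^{O(\sqrt m)}$ for acyclic queries, requesting only connected sets;*

*ii) $q^{O(m)}$ for arbitrary queries, possibly requesting disconnected sets.*

*The constants in the exponents are absolute.*

PROOF. Take $k=(\ln T)/80$. In both cases, $\nu\le n$, so $1/\theta=O(\sqrt m)$. Moreover, $|\mathcal H|^2=O(T^{1/10}n^6\ln^2n)=o(T)$. The families below therefore fit the budget, and by Proposition 4.1 it suffices to show that they are norming.

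i) Root the query tree anywhere, and let $\mathcal F$ consist of $\mathcal H$ and all singletons. Let $g$ be quadratic with $|g|\le1$ on $\mathcal F$. Put $w_v=\alpha_v+\beta_e$, where $e$ joins $v$ to its parent. On rooted sets, $w(X)=g(X)-g(\{r\})$, so (8) gives $\|w\|\le40/\theta$. Let $X$ be connected with top vertex $u$, and let $U$ be the path from $r$ to $u$. Then

$$g(X)=g(\{u\})+w(X\cup U)-w(U).$$

Thus $\mathcal F$ is $(1+80/\theta)$-norming.

ii) Apply Corollary 4.3 to an auxiliary star with leaf set $V$, and delete its root from all sets. Then (8) bounds any additive function on all subsets of $V$ by its values on $\mathcal H$. Write $g(X)=B(X,X)$, where $B(Y,Z)=\sum_{u\in Y,v\in Z}B_{uv}$ for a symmetric matrix $B$. Applying (8) to each argument gives

$$|g(X)|\le(20/\theta)^2\max_{Y,Z\in\mathcal H}|B(Y,Z)| .$$

With $g(\emptyset)=0$, expansion shows that

$$2B(Y,Z)=g(Y)+g(Z)+g(Y\triangle Z)-2g(Y\setminus Z)-2g(Z\setminus Y).$$

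The nonempty sets on the right, for all $Y,Z\in\mathcal H$, form a $(1400/\theta^2)$-norming family of at most $5|\mathcal H|^2$ sets. □

### 4.3 Bushy Plans from $7n$ Estimates

For bushy plans of acyclic queries, we need not learn the selectivities. If disjoint connected sets $Y,Z$ are linked by the edge $e$, then

$$s(Y\cup Z)=f_e\,s(Y)\,s(Z).\tag{9}$$

Once $f_e$ is known not to be tiny, a large estimate for $Y$ certifies that $Z$ is smaller than $Y\cup Z$. This inference loses no factor $q$, so errors do not accumulate in a recursion.

**PROPOSITION 4.5.** *Let $X$ be a connected set in an acyclic query. Let $t$ be at least $\hat s(X)$ and at least $\hat s(\{v\})$ for all $v\in X$. With at most $4|X|$ estimates, one can find a plan for $X$ in which no node has size above $q^7t$.*

PROOF. We maintain a partition of $X$ into connected *blocks* for which plans have been built, starting with the singletons. Contracting the blocks gives the *block tree*.

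*Phase 1.* Process every edge $e$ of $X$ once. Let $Y,Z$ be the current blocks at its ends. Join them if $\hat s(Y\cup Z)\le t$. All blocks keep size at most $qt$. If $e$ is rejected, (9) gives

$$f_e>\frac{t/q}{(qt)^2}=\frac1{q^3t}.\tag{10}$$

Hence (10) holds from now on for all edges between blocks.

*Phase 2.* Call a set *small* if its true size is at most $q^5t$. The following procedure turns a small connected union $U$ of at least two blocks into one block. We call it on $X$, unless $X$ is already a block.

> **Build($U$)**
>
> 1. While some edge of the block tree of $U$ has sides $Y,Z$ with at least two blocks each: call Build($Y$) if $\hat s(Y)\le q^4t$, and Build($Z$) otherwise.
> 2. The block tree is now a star with center $Y_0$ and leaves $Y_1,\dots,Y_d$. Let $U_j=Y_0\cup\dots\cup Y_j$, and choose $i\in\{0,\dots,d\}$ maximizing $\hat s(U_i)$.
> 3. Starting from $Y_0$, join $Y_{i+1},\dots,Y_d$ and then $Y_1,\dots,Y_i$.

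All arguments of Build are small. This is clear for a call on $Y$. For a call on $Z$, we have $s(Y)>q^3t$, so (9) and (10) give $s(Z)<s(U)$. Consequently, all blocks are small as well.

Let $u_j=s(U_j)$. The choice of $i$ gives $u_j\le q^2u_i$ for all $j$. In step 3, joining $Y_j$ multiplies the size by $u_j/u_{j-1}$. The resulting size is $u_0u_j/u_i$ for $j>i$, and $u_du_j/u_i$ for $j\le i$. Since $Y_0$ and $U$ are small, both are at most $q^7t$.

Phase 1 uses fewer than $|X|$ estimates. Each call of Build makes $d\ge1$ joins in step 3. It uses $d+1$ estimates in step 2 and is triggered by at most one more. Phase 2 thus uses at most three estimates per join. □

**THEOREM 4.6.** *For every $n\ge2$ and every acyclic query under independence, a deterministic polynomial-time optimizer finds a bushy plan of loss at most $4q^{16}n$. It requests at most $7n$ estimates, all for connected sets.*

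PROOF. Estimate all singletons and both sides of every edge. Choose an edge that minimizes the larger of its two estimates. Let $t$ be the maximum of this value and the singleton estimates. Apply Proposition 4.5 to both sides and join the results. This takes at most $3n+4n$ estimates.

Let $S$ be the largest input size in an optimal plan $P$. All singletons are inputs of $P$, and its last join combines the two sides of some edge. Hence $t\le qS$, and no input of our plan exceeds $q^8S$. By (2), its cost is at most

$$n\,\varphi(2q^8S)\le4q^{16}n\,\varphi(S)\le4q^{16}n\,C(P).\qquad\square$$

## 5. EXAMPLES

We instantiate the bounds for three budgets, again omitting factors that depend only on $q$. The last row is the guarantee of [14].

| budget | acyclic, bushy | acyclic, left-deep | arbitrary |
|---|---|---|---|
| $n^c$, $c\ge7$ fixed | between $n/\ln\ln n$ and $n$ | $q^{\Theta(\sqrt{n/\ln n})}$ | $q^{\Theta(n/\ln n)}$ |
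| $2^{\sqrt n}$ | between $n/\ln n$ and $n$ | $q^{\Theta(n^{1/4})}$ | $q^{\Theta(\sqrt n)}$ |
| $2^n$ | at most $q^4$ | at most $q^4$ | at most $q^4$ |

For comparison, consider estimating only the relations and the edges, and multiplying out by (1). Error propagation as in [14, Section 3.1] then gives $q^{O(n)}$ for acyclic queries and $q^{O(n^2)}$ in general. With a polynomial budget, the right choice of subqueries reduces these exponents to less than their square roots.

## 6. RELATED WORK

The q-error bound is due to Moerkotte, Neumann, and Steidl [14]. Mandarapu and Kunkunuru [13] study when the q-error predicts plan quality for an optimizer that minimizes over all plans. Trummer and Koch [16] analyze how many samples of predicate selectivities lead to a probably near-optimal plan. In their setting, further sampling reduces the error, whereas ours persists. Chatterji et al. [2] prove that join ordering is hard to approximate when the selectivities are given. In contrast, for $c_2=0$ the instances of Theorem 3.7 are easy once the selectivities are known [9, 10]. We know of no earlier trade-off between plan quality and the number of estimates of bounded q-error.

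The closest mathematical work concerns learning nearly additive set functions. Chierichetti et al. [3] show that, with polynomially many queries, the error is amplified by $\sqrt n$ up to logarithmic factors. Feige, Feldman, and Talgam-Cohen [6] achieve $O(\sqrt n)$ with $O(n)$ queries. The same amplification, and the exponential price of avoiding it, appear for misspecified linear models in bandits and reinforcement learning [4, 12]. The idea of Lemma 3.1, hiding random signs below the noise level, comes from this line of work. Hardness of learning does not by itself give a comparable loss in plan quality, as Theorem 4.6 shows. The queries of Section 3 supply that step.

Barvinok [1] constructs norming sets for arbitrary compact sets. Inserted into Proposition 4.1, his results give $q^{O(\sqrt n)}$ and $q^{O(n)}$ for polynomial budgets. Lemma 4.2 saves the factors $\sqrt{\ln n}$ and $\ln n$ in these exponents, which is what matches the lower bounds. Its epoch argument adapts the proof of the Hoffmann-Jørgensen inequality [8]. The rotation in step 3 of Build is the idea of the cycle lemma [5]. Encoding NP witnesses by list-decodable codes follows Kumar and Sivakumar [11].

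## 7. CONCLUSION

A small q-error yields a guarantee independent of the query size only if exponentially many estimates are consulted, even when the data satisfy independence. For left-deep plans of acyclic queries and for arbitrary queries, we determined the exponent of the best guarantee up to a constant factor. For acyclic queries and polynomial budgets, admitting bushy plans reduces the loss from $q^{\Theta(\sqrt{n/\log n})}$ to nearly linear in $n$.

These are worst-case, asymptotic results. The hard databases are very large, and we have not optimized the constants. Three points remain open: the factor $\ln\ln T$ for bushy plans, the best $\gamma$ in Theorem 3.7, and whether connected sets suffice in Theorem 4.4 ii) for every query graph.
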